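# Robustly Safe Agents are Neurons in a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A game is safe if no agent's gradient step harms another agent. Balduzzi (2017) showed that strong-typing is sufficient for safety. This paper determines exactly which games remain safe when the agents change their optimizers, coordinates or constraints. The main result is that a polynomial game has this property if and only if all of its losses are computed by one feedforward network, in which each block of weights belongs to a single scalar neuron and the backpropagated errors agree in sign. No network is assumed, and there is no genericity hypothesis. For smooth losses the same holds locally on a dense open set, with recurrent networks such as Bellman equations. We also show that safety can replace joint convexity. If each agent's own problem is convex, the shares in which agents divide their gains vary smoothly, and no two agents divide their gains identically at an equilibrium, then every Nash equilibrium globally minimizes every loss. Gradient descent attains these minima at rate $O(1/t)$.

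## 1. Introduction

*"Form follows function"*

Several systems are known in which one part can improve its own objective without damaging the others. In a strongly-typed game, the losses depend on common latent factors and respond to them with the same signs (Balduzzi, 2017). In a Markov decision process, improving the policy at one state raises the cost of no state (Howard, 1960). In both cases a structure is assumed and safety is deduced. We start from safety and deduce the structure.

**Robust safety.** Balduzzi's definition refers to plain gradient steps. Absence of conflict between gradients need not survive an adaptive or second-order optimizer (Xiao et al., 2026; Hattler et al., 2026). Nor does it survive constraints: example 1 is a safe convex game in which projected gradient descent fails to converge. We call a game *robustly safe* if it is safe under every preconditioner that respects its type. Lemma 1 shows that robustness to preconditioners, to coordinates and to constraints are the same condition.

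**Networks.** The first contribution is a sound and complete type system for robust safety. Theorem 1 shows that smooth robustly safe games are locally recurrent networks. The main result, theorem 2, shows that **polynomial robustly safe games are exactly the coherent feedforward networks**, with a single polynomial formula valid everywhere. Strong-typing is the case with no connections between neurons.

**Optimality.** The second contribution concerns where safe agents end up. A team with a common loss is safe, and it can have bad equilibria. Theorem 3 shows that such failures require two agents whose moves benefit the population in exactly the same proportions. Otherwise all equilibria are globally optimal for everyone, although the losses need not be jointly convex. Theorem 4 is a counterpart for the original notion of safety, without constraints.

**Implications.** Balduzzi (2017) closes by asking for a way to disentangle nonlinear latent factors, and whether multiple objectives call for learning rules with more freedom than backprop. We answer both questions for polynomial losses under robust safety. The neurons and their order are determined by the losses and can be found from a few gradients (corollary 1). Any learning rule that trains every block, and is harmless under all typed preconditioners, is backprop with local learning rates (corollary 3).

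**Scope and related work.** Robust safety is stronger than safety for a fixed metric. The representation theorems have content when blocks have dimension at least two, since a single weight is trivially a neuron. Our neurons are general scalar functions of their weights and inputs.

The closest result is theorem 2 of Balduzzi (2017). Treating neurons as players goes back at least to Balduzzi (2016), and the term coherence is adapted from Balduzzi et al. (2015). Recovering hidden scalar factors from derivatives originates with Leontief (1947). Farhoodi et al. (2019) and Filom et al. (2020) give differential characterizations of the functions computed by prescribed trees and some other architectures. Here the architecture is unknown, and its acyclicity has to be proved.

Dadashi et al. (2019) observed that changing a policy at one state moves the value function along a line. Theorem 1 is a local converse to this fact and to policy improvement. Global optimality in dynamic programming (Denardo, 1967) and for policy gradients (Bhandari & Russo, 2019; Agarwal et al., 2021) rests on a monotone Bellman operator. Theorem 3 assumes no such operator. Its key estimate plays the role of the performance difference lemma of Kakade & Langford (2002).

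**Terminology.** Smooth means $C^\infty$. We write $F=(\ell_1,\dots,\ell_N)$ for the vector of losses and $\Phi=\sum_n\ell_n$ for their sum.

## 2. Robust Safety

### 2.1. Types and games

A **type** is an orthogonal decomposition $V=V_1\oplus\dots\oplus V_R$ of a Euclidean space. We call the summands **cells** and write $\nabla_r$ for the gradient in cell $r$.

A **game** consists of a type, a nonempty open set $\Omega\subset V$, smooth losses $\ell_1,\dots,\ell_N:\Omega\to\mathbb R$, and a set of cells controlled by each player. Let $\pi_m$ be the projection onto the cells of player $m$. In a *block game*, player $m$ controls just cell $m$. In an *open game*, everyone controls every cell. A cell $r$ is **idle** if $\nabla_r\ell_m\equiv0$ for every $m$ that controls it. Gradient descent never moves idle cells.

**Definition 1.** *A **typed preconditioner** is a symmetric positive definite matrix $M$ that is block diagonal with respect to the cells. A game is **robustly safe** if*

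$$\langle\pi_mM\nabla\ell_m,\nabla\ell_n\rangle\ge0\quad\text{on }\Omega$$

*for all $m,n$ and all typed preconditioners. It is **safe** if this holds for $M=I$.*

The condition is pointwise, so it covers preconditioners that vary with position and time.

*Example* 1 (safety does not survive constraints). Two players choose $(x_1,x_2)$ and $(y_1,y_2)$ in $[-1,1]\times[0,1]$, with

$$\ell_1=x_1y_1+2(x_2+y_2),\qquad \ell_2=-x_1y_1+2(x_2+y_2).$$

Each loss is affine in its owner's action. The game is safe, since the cross terms are $4-y_1^2$ and $4-x_1^2$. Its only Nash equilibrium is the origin. A simultaneous projected gradient step sends $(x_1,y_1)$ to $(x_1-\eta y_1,\,y_1+\eta x_1)$, clipped to the square. An unclipped step does not decrease the norm, and a clipped step has norm at least one. No orbit with $(x_1,y_1)\neq0$ converges to the equilibrium. The constrained case of theorem 1 in Balduzzi (2017) therefore needs a stronger hypothesis.

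### 2.2. Stakes

**Lemma 1.** *The following are equivalent.*

*(a) The game is robustly safe.*

*(b) The game is safe after every invertible linear change of coordinates within the cells.*

*(c) On every product $\mathcal H=\prod_r\mathcal H_r\subset\Omega$ of compact convex sets, the projection of $-\pi_m\nabla\ell_m$ onto the tangent cone of $\mathcal H$ increases no loss to first order.*

*(d) If $m$ controls $r$ and $\nabla_r\ell_m(w)\ne0$, then every $\nabla_r\ell_n(w)$ is a nonnegative multiple of $\nabla_r\ell_m(w)$.*

*Proof.* The substitution $w=Aw'$ amounts to taking $M=AA^\top$, so (a) and (b) are equivalent. Condition (d) gives (a) cell by cell. It also gives (c), because the projection $p$ of $-g$ onto a closed convex cone satisfies $\langle p,g\rangle=-\|p\|^2$.

Now let $e\in V_r$. In (a), let $M\to ee^\top$. In (c), take a short segment centered at $w$ with direction $e$. Either way,

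$$\langle e,\nabla_r\ell_m\rangle\,\langle e,\nabla_r\ell_n\rangle\ge0\quad\text{for all }e\in V_r.\tag{1}$$

If the two gradients were linearly independent, some $e$ would make the factors $1$ and $-1$. They are therefore dependent, and (1) fixes the sign. □

Consider a point of a robustly safe game where some player controlling cell $r$ has a nonzero gradient in that cell. By (d), $\nabla_r\Phi\neq0$ and

$$\nabla_r\ell_n=s_{nr}\,\nabla_r\Phi,\qquad s_{nr}\ge0,\qquad\sum_ns_{nr}=1.\tag{2}$$

The vector $s_r=(s_{nr})_n$ lists the **stakes** in cell $r$. It records how the gain from a move in that cell is divided among the players.

*Remark* 1 (Kronecker preconditioners). If a cell is a space of matrices, preconditioners of the form $A\otimes B$ already force (d). They give $(a^\top Gb)(a^\top G'b)\ge0$ for all $a,b$, where $G\neq0$ and $G'$ are the two gradients. The argument after (1) yields $G'b=c(b)Gb$ and $a^\top G'=c'(a)a^\top G$ whenever $a^\top Gb\ne0$. Then $c(b)=c'(a)$ for all such pairs, so $c$ is constant.

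## 3. Networks

**Definition 2.** *A **network** for a game is a grouping of the cells, written $w=(x,w_1,\dots,w_L)$, in which the input $x$ contains only idle cells, together with smooth scalar functions $z_l(w)$, $f_l$ and $g_n$ satisfying*

$$z_l=f_l(x,z,w_l),\qquad \ell_n=g_n(x,z),$$

*with $I-\partial_zf$ invertible. It is **feedforward** if $f_l$ depends on $z$ only through $z_1,\dots,z_{l-1}$. Its **errors** are the entries of $\delta=\partial_zg\,(I-\partial_zf)^{-1}$. It is **coherent** if $\delta_{ml}\delta_{nl}\ge0$ on $\Omega$ for all $m,n,l$.*

General networks are equilibrium models in the sense of Bai et al. (2019). In a feedforward network the errors are those computed by backprop,

$$\delta_{nl}=\frac{\partial g_n}{\partial z_l}+\sum_{k>l}\delta_{nk}\frac{\partial f_k}{\partial z_l}.$$

In every network, the chain rule gives

$$\nabla_{w_l}\ell_n=\delta_{nl}\,\nabla_{w_l}f_l.\tag{3}$$

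**Lemma 2.** *A game with a coherent network is robustly safe.*

*Proof.* Expand $\langle\pi_mM\nabla\ell_m,\nabla\ell_n\rangle$ over the cells of player $m$. Input cells contribute zero. By (3), a cell $r$ of neuron $l$ contributes $\delta_{ml}\delta_{nl}\langle M\nabla_rf_l,\nabla_rf_l\rangle\ge0$. □

A strongly-typed game has losses $\ell_n=g_n(f_1(w_1),\dots,f_L(w_L))$ with $\partial_lg_m\,\partial_lg_n\ge0$, where the projections onto the $w_l$ commute with the players' projections. Take the cells to be the common refinement of the two decompositions. The game is then a coherent network without connections, so it is robustly safe for that type. The next two examples show what this class misses.

### 3.1. Warmup: When is depth needed?

Consider the block game in which player $l$ controls $(a_l,b_l)\in\mathbb R^2$, and

$$z_0=1,\qquad z_l=a_l^2z_{l-1}+b_l,\qquad\ell_n=z_n.$$

The errors are $\delta_{nl}=a_{l+1}^2\cdots a_n^2$ for $n\ge l$ and zero for $n<l$, so the game is robustly safe. By (3), cells that share a neuron have equal stakes. Here all stakes differ, so every network has one neuron per player. The direction $(2a_lz_{l-1},1)$ of player $l$'s gradient depends on all earlier players. Every feedforward network for the game therefore has depth $N$.

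### 3.2. Warmup: When is feedback needed?

Take a finite Markov decision process with discount $\gamma<1$. Player $m$ chooses the action distribution $w_m$ at state $m$, and $\ell_n=z_n$ is the discounted cost from state $n$. The Bellman equation

$$z_m=\sum_aw_m[a]\,Q(m,a),\qquad Q(m,a)=c(m,a)+\gamma\sum_kP(k\mid m,a)\,z_k,$$

is a network, defined for positive weights of total mass below $1/\gamma$ at each state. Its error matrix $(I-\gamma P_w)^{-1}$ is nonnegative, so it is coherent.

Feedback cannot always be removed. Let $z_1=a_1z_2+b_1$ and $z_2=a_2z_1+b_2$, with $0<a_l<1$ and $\ell_n=z_n$. The two players have different stakes. Their gradients have directions $(z_2,1)$ and $(z_1,1)$, each of which depends on the other player. No feedforward network exists on any open set.

### 3.3. Robustly safe games are networks

**Theorem 1.** *A game is robustly safe if and only if every point of a dense open subset of $\Omega$ has a neighborhood on which the restricted game has a coherent network.*

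Let $D_lF$ be the Jacobian of a map $F(x,w_1,\dots,w_L)$ with respect to $w_l$. Say that $F$ is **separated** at a point if, near that point, every $D_lF$ has rank one and their images are pairwise distinct lines.

**Lemma 3.** *Let $F$ be smooth and separated at the origin. Choose linear coordinates $w_l=(v_l,u_l)$, with $v_l$ scalar, such that $\partial_{v_l}F(0)\ne0$. On a box around the origin there is a diffeomorphism onto its image,*

$$\Psi(x,z,u)=\Big(x,\ \big(\phi_1(x,z,u_1),u_1\big),\dots,\big(\phi_L(x,z,u_L),u_L\big)\Big),$$

*such that $\phi_l(x,z,0)=z_l$ and*

$$F\circ\Psi(x,z,u)=g(x,z)\tag{4}$$

*does not depend on $u$. If $F$ is analytic, so is $\Psi$.*

*Proof.* Since $D_lF$ has rank one, $\partial_{u_{li}}F=\beta_{li}\,\partial_{v_l}F$ for smooth scalar functions $\beta_{li}$. The vector fields $X_{li}=\partial_{u_{li}}-\beta_{li}\partial_{v_l}$ annihilate $F$. So do their brackets,

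$$[X_{ki},X_{lj}]=(X_{lj}\beta_{ki})\,\partial_{v_k}-(X_{ki}\beta_{lj})\,\partial_{v_l}.$$

For $k\ne l$ the vectors $\partial_{v_k}F$ and $\partial_{v_l}F$ are independent, so the bracket is zero. For $k=l$ it is zero because $\partial_{v_l}F\neq0$. The fields therefore commute.

Define $\Psi(x,z,u)$ by starting at the point with input $x$, with $v=z$ and with zero $u$-coordinates, and flowing along each $X_{li}$ for time $u_{li}$. Commutativity gives $\partial\Psi/\partial u_{li}=X_{li}\circ\Psi$. The field $X_{ki}$ does not move $v_l$ when $k\ne l$, so $\Psi$ has the stated form, with

$$\partial\phi_l/\partial u_{li}=-\beta_{li}\circ\Psi.\tag{5}$$

The derivative of $\Psi$ at the origin is invertible, and $F$ is constant along the flows. Analytic vector fields have analytic flows. □

*Proof of theorem 1.* Sufficiency follows from lemma 2 and continuity.

For necessity, start with any nonempty open subset of $\Omega$. After shrinking it finitely many times, each cell is either idle there or has a controller whose gradient in that cell vanishes nowhere. The non-idle cells then have smooth stakes. After shrinking further, any two stake vectors agree everywhere or nowhere.

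Put the idle cells into $x$ and group the rest by their stakes. By (2), $D_lF=s_l(\nabla_{w_l}\Phi)^\top$. Distinct probability vectors span distinct lines, so $F$ is separated. Translate a point of the set to the origin and apply lemma 3.

Inverting $\Psi$ gives functions $z(w)$ with $F=g(x,z)$ and $v_l=\phi_l(x,z,u_l)$. At the origin $\partial_z\phi=I$. The implicit function theorem lets us solve the $l$-th equation for $z_l$, giving $z_l=f_l(x,z_{-l},w_l)$ with $\partial_zf=0$ at the origin. This is a network near the origin. Comparing (2) with (3), and using $\nabla_{w_l}\Phi\neq0$, gives

$$\delta_{nl}=s_{nl}\sum_m\delta_{ml}.\tag{6}$$

Hence the network is coherent. □

## 4. Polynomial Games

For polynomial losses the exceptional set disappears, the representation is global, and feedback is never needed.

**Theorem 2.** *A game with polynomial losses is robustly safe on $\Omega$ if and only if there are a grouping $w=(x,w_1,\dots,w_L)$ of its cells, with $x$ idle, and polynomials $f_l,g_n$ such that*

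$$z_l=f_l(x,z_1,\dots,z_{l-1},w_l),\qquad\ell_n=g_n(x,z_1,\dots,z_L)$$

*on all of $V$, and the backpropagated errors satisfy $\delta_{ml}\delta_{nl}\ge0$ on $\Omega$.*

The theorem covers quadratic and multilinear games. It also applies to each piece of a piecewise polynomial game, such as one built from rectifiers and squared errors.

### 4.1. Feedback is not polynomial

Let $F$ be a polynomial map that is separated at some point. The $2\times2$ minors of each $D_lF$ then vanish identically, so $F$ is separated outside a proper algebraic subset. The row space of $D_lF$ is a line that depends rationally on $w$. For $k\neq l$, write $k\rightsquigarrow l$ if this line depends on $w_k$. Call $l$ a **source** if there is no such $k$.

**Lemma 4.** *A polynomial map with $L\ge1$ blocks that is separated at some point has a source.*

The idea is that a feedback loop contributes a factor $1/(1-ab)$ to a derivative, where $a$ and $b$ are set by different blocks. This kernel has infinite rank, whereas polynomial kernels have finite rank.

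*Proof.* Apply lemma 3 and put $J_{lk}=\partial\phi_l/\partial z_k$. Row $l$ of $J$ depends only on $(x,z,u_l)$, and it is the $l$-th unit vector when $u_l=0$. Shrink the box so that $J_{ll}>0$ and $|J_{lk}|<J_{ll}$ for $k\ne l$, and so that for each $l$ some component of $(\partial_{v_l}F)\circ\Psi$ vanishes nowhere.

Draw an edge $k\to l$, for $k\neq l$, if $J_{lk}\not\equiv0$. We claim that this graph is acyclic.

Suppose not. Relabel so that $1\to2\to\dots\to p\to1$ is a shortest cycle, and read its indices modulo $p$. There are no other edges among these vertices, since any such edge would give a shorter cycle. By analyticity we can fix $(x,z)$ so that none of the functions

$$a_k(u_k)=-J_{k,k-1}/J_{kk},\qquad k=1,\dots,p,$$

is identically zero. They satisfy $a_k(0)=0$ and $|a_k|<1$. Set $u_l=0$ for $l>p$.

Choose $n$ such that $(\partial_{v_1}F_n)\circ\Psi$ vanishes nowhere, and define

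$$T_k=J_{kk}\cdot(\partial_{v_k}F_n)\circ\Psi,\qquad c_k=\partial_{z_k}g_n(x,z).$$

Differentiate (4) with respect to $z_k$, for $k\le p$. Only rows $k$ and $k+1$ of $J$ contribute, so $T_k=c_k+a_{k+1}T_{k+1}$. Substituting around the cycle gives

$$T_1=\frac{c_1+a_2c_2+a_2a_3c_3+\dots+a_2\cdots a_p\,c_p}{1-a_1a_2\cdots a_p}.$$

Write $u'=(u_2,\dots,u_p)$ and $b(u')=a_2\cdots a_p$, and call the numerator $\nu(u')$. Then

$$(\partial_{v_1}F_n)\circ\Psi=\frac1{J_{11}(u_1)}\cdot\frac1{1-a_1(u_1)\,b(u')}\cdot\nu(u'),\tag{7}$$

and $\nu$ vanishes nowhere by the choice of $n$.

The functions $a_1$ and $b$ are continuous and nonconstant on boxes. For any $q$ we can therefore choose $q$ values of $u_1$ giving distinct values $A_i$ of $a_1$, and $q$ values of $u'$ giving distinct values $B_j$ of $b$. Cauchy's determinant is

$$\det\Big[\frac1{1-A_iB_j}\Big]=\frac{\prod_{i<j}(A_j-A_i)(B_j-B_i)}{\prod_{i,j}(1-A_iB_j)}\neq0.$$

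The $q\times q$ matrix of values of (7) thus has rank $q$.

On the other hand, the block $w_1$ of $\Psi$ depends only on $u_1$, and the remaining blocks depend only on $u'$. Expanding the polynomial $\partial_{v_1}F_n$ in monomials shows that the rank is at most its number of monomials. This is a contradiction for large $q$, and the claim follows.

Let $l$ be a vertex with no incoming edge. Then $v_l=\phi_l(x,z_l,u_l)$ with $\partial\phi_l/\partial z_l>0$, so $z_l$ is a function of $(x,w_l)$. By (5), so is each $\beta_{li}$. The row space of $D_lF$ is spanned by $(1,\beta_l)$. It is independent of the other blocks on an open set, and hence everywhere by rationality. □

### 4.2. Extracting a neuron

We use the following classical form of Lüroth's theorem (Arzhantsev & Petravchuk, 2007, lemmas 4 and 5 and corollary 1). *Let $K$ be a field of characteristic zero, $y$ a finite tuple of variables, and $p\in K[y]$ nonconstant. There is a nonconstant $h\in K[y]$ such that every $q\in K[y]$ with $\nabla q\wedge\nabla p=0$ lies in $K[h]$.* We need a version with parameters and without denominators.

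**Lemma 5.** *Let $p\in\mathbb R[x,y]$ depend on $y$. There is $h\in\mathbb R[x,y]$ such that every $q\in\mathbb R[x,y]$ with $\nabla_yq\wedge\nabla_yp=0$ is a polynomial in $x$ and $h$.*

*Proof.* Apply the quoted result over $K=\mathbb R(x)$. Subtract from $h$ its value at $y=0$, and rescale it so that its coefficients lie in $\mathbb R[x]$ and have no common factor.

Write $q=\sum_jc_jh^j$ with $c_j\in K$, and let $d$ be the least common denominator of the $c_j$. Suppose an irreducible polynomial $\theta$ divides $d$. Reducing $dq$ modulo $\theta$ gives $\sum_j\overline{dc_j}\,\bar h^{\,j}=0$ over the integral domain $\mathbb R[x]/(\theta)$, with some coefficient nonzero. But $\bar h$ is nonzero and has no constant term, so its powers have distinct degrees in $y$. This is a contradiction, so $d$ is constant. □

*Proof of theorem 2.* Sufficiency is lemma 2. For necessity, put all idle cells into $x$. In every other cell, (2) holds on a dense open subset of $\Omega$, with stakes that are rational functions. Group the cells whose stakes coincide as rational functions. Then $F$ is separated at a generic point.

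We show by induction on $L$ that any polynomial map separated at some point has a polynomial feedforward representation. For $L=0$ take $g=F$. Otherwise lemma 4 gives a source, which we label $1$.

Choose a point $w^0$ and an index $n$ with $\nabla_{w_1}F_n(w^0)\ne0$, and put

$$p(x,w_1)=F_n(x,w_1,w^0_2,\dots,w_L^0).$$

Because block $1$ is a source, $\nabla_{w_1}F_j\wedge\nabla_{w_1}p=0$ identically for every $j$. Expand $F_j$ in monomials of $w_2,\dots,w_L$. Each coefficient satisfies the same identity, so lemma 5 provides polynomials $f_1$ and $G$ with

$$F(x,w_1,\dots,w_L)=G\big(x,f_1(x,w_1),w_2,\dots,w_L\big).$$

The map $(x,w_1)\mapsto(x,f_1)$ is a submersion at generic points, and for $l\geq 2$ the Jacobian $D_lF$ equals $D_lG$ at the image point. Hence $G$ is separated at some point, as a map with input $(x,z_1)$ and $L-1$ blocks. The induction hypothesis applies to $G$.

Finally, (6) holds on a dense subset of $\Omega$. Coherence on all of $\Omega$ follows by continuity. □

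### 4.3. Type inference

Call a network **reduced** if all idle cells are inputs and no two neurons have identical stakes. The network constructed above is reduced.

**Corollary 1.** *All reduced networks of a robustly safe polynomial game group the cells in the same way. An ordering of the groups admits a feedforward network if and only if $k\rightsquigarrow l$ implies $k<l$. The grouping and the relation $\rightsquigarrow$ can be found, with probability one, from $N+L$ exact gradient evaluations.*

*Proof.* Non-idle cells in one neuron have equal stakes by (3), so the grouping is forced. In a feedforward network $\nabla_{w_l}f_l$ does not involve later weights, so the condition on the ordering is necessary. It is sufficient because the induction may remove any source, and passing from $F$ to $G$ preserves $\rightsquigarrow$ among the remaining blocks.

Sample $w$ uniformly from a product of balls, one per cell, inside $\Omega$. A nonzero polynomial is almost surely nonzero at $w$. The $N$ gradients at $w$ therefore reveal which cells are idle and which stakes are identical. For each $k$, resample $w_k$ and evaluate $\nabla\Phi$. Almost surely, the line through $\nabla_{w_l}\Phi$, for $l\neq k$, changes exactly when $k\rightsquigarrow l$. □

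The recovered order can solve the game without any convexity.

**Corollary 2.** *In theorem 2, fix $x$ and restrict each $w_l$ to a compact connected set $\mathcal H_l$, with product $\mathcal H\subset\Omega$. Suppose no $\nabla_{w_l}\Phi$ vanishes anywhere on $\mathcal H$. From any starting point, minimizing $\Phi$ once over each of $w_1,\dots,w_L$, in that order, yields a global minimizer of every loss on $\mathcal H$.*

*Proof.* By (3), $\sum_n\delta_{nl}$ has a constant sign $\sigma_l\in\{\pm1\}$ on $\mathcal H$. By coherence, $\sigma_l\delta_{nl}\ge0$. With the other blocks fixed, each loss is a function of $z_l$ with derivative $\delta_{nl}$, and $z_l$ ranges over an interval. So minimizing $\Phi$ over $w_l$ means minimizing $\sigma_lf_l$. Doing so minimizes every loss over $w_l$, whatever the later blocks are.

Let $w^*$ be the result of the sweep. Given any $w\in\mathcal H$, replace its blocks by those of $w^*$ in order. No replacement increases any loss. □

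## 5. Safety and Global Optimality

This section concerns block games with smooth losses, not necessarily polynomial. A player with several cells of its own can be split into several players with the same loss. The feasible set $\mathcal H=\prod_m\mathcal H_m$ is a product of nonempty compact convex sets.

**Definition 3.** *A block game has **regular stakes** on $\mathcal H$ if there are $C^1$ maps $s_m$, defined near $\mathcal H$, such that (2) holds and $s_{mm}>0$ everywhere on $\mathcal H$.*

**Lemma 6.** *A robustly safe block game has regular stakes if, for every $m$, the Hessian $\nabla^2_{mm}\ell_m$ is nonsingular wherever $\nabla_m\ell_m=0$.*

*Proof.* Put $y=\nabla_m\ell_m$ and $q=\nabla_m\ell_n$. Where $y\ne0$, lemma 1 gives $q=c_{nm}y$ with $c_{nm}\geq0$ smooth. Near a zero of $y$, use $(y,w_{-m})$ as coordinates. By (1), $q_1y_1\ge0$, so $q_1$ vanishes on $\{y_1=0\}$. Hence $q_1/y_1$ is smooth, and it extends $c_{nm}$. Set $s_{nm}=c_{nm}/\sum_kc_{km}$, noting that $c_{mm}=1$. □

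Recall that $\psi$ is *pseudoconvex* if $\langle\nabla\psi(a),b-a\rangle\ge0$ implies $\psi(b)\ge\psi(a)$. Differentiable convex functions are pseudoconvex. On any segment, a pseudoconvex function is nonincreasing up to a minimizer and nondecreasing after it. Define the total regret

$$\operatorname{Reg}(w)=\sum_m\Big(\ell_m(w)-\min_{u\in\mathcal H_m}\ell_m(u,w_{-m})\Big).$$

**Theorem 3.** *Suppose the stakes are regular and each $\ell_m$ is pseudoconvex in $w_m$ on $\mathcal H$. Suppose that $s_1,\dots,s_N$ are pairwise distinct at every Nash equilibrium. Then:*

*(a) Nash equilibria exist, and each of them minimizes every loss over all of $\mathcal H$.*

*(b) There is a constant $C$ with $\ell_n(w)-\min_{\mathcal H}\ell_n\le C\operatorname{Reg}(w)$ for all $n$ and $w\in\mathcal H$.*

*(c) If each $\ell_m$ is convex in $w_m$, then simultaneous projected gradient descent with a small constant step satisfies $\ell_n(w^t)-\min_{\mathcal H}\ell_n=O(1/t)$ for every $n$, from every starting point.*

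The stakes are distinct if each player has the strictly largest stake in its own move. Indeed, $s_k=s_l$ would then give $s_{kk}>s_{lk}=s_{ll}>s_{kl}=s_{kk}$.

Let $E$ be the set of Nash equilibria. By pseudoconvexity, $w\in E$ if and only if $\langle\nabla_m\ell_m(w),u-w_m\rangle\ge0$ for all $m$ and $u\in\mathcal H_m$. Since $\nabla_m\ell_m=s_{mm}\nabla_m\Phi$, these are the first-order stationary points of $\Phi$ on $\mathcal H$. Thus $E$ is compact and contains every local minimizer of $\Phi$. In particular it is nonempty.

### 5.1. Joint moves gain little more than individual moves

Let $\mu>0$ be a lower bound for all $s_{mm}$ on $\mathcal H$.

**Lemma 7.** *Under the hypotheses of theorem 3 there is $\rho>0$ such that*

$$\Phi(w)-\Phi(w')\le\frac3{2\mu}\operatorname{Reg}(w)$$

*whenever $w,w'\in\mathcal H$, $\operatorname{dist}(w,E)\le\rho$ and $\|w-w'\|\le\rho$.*

*Proof.* By compactness, $\|s_k-s_l\|\ge\kappa>0$ for all $k\ne l$ on a neighborhood of $E$ in $\mathcal H$. Let $K$ bound the derivatives of the stakes on $\mathcal H$. Choose $\rho$ so that the neighborhood contains all feasible points within $2\rho$ of $E$, and so that $\epsilon=K\rho/\kappa\le1/(6N)$.

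For $\tau\in[0,1]^N$, consider the feasible point with blocks $w_l+\tau_l(w'_l-w_l)$. Regard $F$ and the stakes as functions of $\tau$, and let $h(\tau)$ be the value of $\Phi$. Equation (2) says $\partial_lF=s_l\,\partial_lh$. Equating mixed partials gives

$$(s_l-s_k)\,\partial_k\partial_lh=(\partial_ls_k)\,\partial_kh-(\partial_ks_l)\,\partial_lh.$$

Equations of this kind are classical in the theory of conjugate nets (Darboux, 1910). It follows that

$$|\partial_k\partial_lh|\le\epsilon\big(|\partial_kh|+|\partial_lh|\big)\qquad(k\ne l).\tag{8}$$

Let $b_l(t)=\partial_lh(te_l)$ be the derivative along the $l$-th axis. Define

$$r_l(t)=\max_{\tau:\ \tau_l=t}|\partial_lh(\tau)-b_l(t)|,\qquad B=\sum_l\int_0^1|b_l|,\qquad S=\sum_l\int_0^1r_l.$$

Given $\tau$ with $\tau_l=t$, travel from $te_l$ to $\tau$ by changing the other coordinates one at a time. Integrating (8), and using $|\partial_kh(\tau)|\le|b_k(\tau_k)|+r_k(\tau_k)$ along the way, gives

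$$r_l(t)\le\epsilon(B+S)+\epsilon N\big(|b_l(t)|+r_l(t)\big).$$

Integrate over $t$ and sum over $l$. The result is $S\le2\epsilon N(B+S)\le(B+S)/3$, so $S\le B/2$. Integrating along the diagonal of the cube now gives

$$\Phi(w')-\Phi(w)\ \ge\ \sum_l\int_0^1b_l-\frac B2\ \ge\ -\frac32\sum_l\int_0^1\max(-b_l,0).$$

Let $\psi_l(t)$ be the value of $\ell_l$ at $\tau=te_l$. Then $b_l=\psi_l'/s_{ll}$. Pseudoconvexity gives $\int_0^1\max(-\psi_l',0)=\psi_l(0)-\min\psi_l$, which is at most the regret of player $l$ at $w$. □

### 5.2. From local to global

Lemma 7 makes every equilibrium a local minimizer of $\Phi$. There is then no saddle to separate two valleys. The proof below is a direct version of this mountain-pass argument.

*Proof of theorem 3.* Let $T(w)_m=\operatorname{Proj}_{\mathcal H_m}(w_m-\eta\nabla_m\ell_m(w))$ and $\Delta=T(w)-w$. The map $T$ is continuous and its fixed points form $E$. The projection inequality reads

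$$\eta\,\langle\nabla_m\ell_m,\ T(w)_m-u\rangle\le\langle\Delta_m,\ u-T(w)_m\rangle\qquad(u\in\mathcal H_m).\tag{9}$$

Taking $u=w_m$ and using $0<s_{mm}\le1$ gives $\langle\nabla_m\Phi,\Delta_m\rangle\le-\|\Delta_m\|^2/\eta$. If $1/\eta$ is at least the Lipschitz constant of $\nabla\Phi$ on $\mathcal H$, then

$$\Phi(T(w))\le\Phi(w)-\|\Delta\|^2/(2\eta).\tag{10}$$

Hence the steps along any orbit tend to zero, and its limit points lie in $E$.

*(a)* Take $\eta$ so small that also $\|\Delta\|<\rho/4$ everywhere. Let $c=\max_E\Phi$ and $E_c=E\cap\{\Phi=c\}$. By lemma 7, $\Phi\ge c$ within distance $\rho$ of $E_c$.

Consider the compact shell of feasible points whose distance from $E_c$ lies in $[\rho/4,\rho/2]$. A point of the shell with $\Phi=c$ would be a local minimizer, and so would belong to $E_c$, which is impossible. Thus $\Phi\ge c+\zeta$ on the shell for some $\zeta>0$. The relatively open set

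$$W=\{w\in\mathcal H:\operatorname{dist}(w,E_c)<\rho/4,\ \Phi(w)<c+\zeta\}$$

contains $E_c$. It is invariant under $T$, since a step from $W$ can neither enter the shell nor jump over it.

The set $A=\{w:\Phi(T^tw)\ge c\text{ for all }t\ge0\}$ is closed and nonempty. An orbit starting in $A$ has a limit point in $E_c$, so it enters $W$. Conversely, an orbit that enters $W$ starts in $A$, by invariance and (10). So $A=\bigcup_tT^{-t}(W)$ is also open. Since $\mathcal H$ is connected, $A=\mathcal H$ and $c=\min_{\mathcal H}\Phi$. Every equilibrium therefore minimizes $\Phi$.

Now multiply each $\ell_n$ by a weight $\alpha_n>0$. The equilibria do not change. The new stakes $\alpha_ns_{nm}/\sum_k\alpha_ks_{km}$ are regular, and they are distinct wherever the old ones are. So every equilibrium minimizes $\sum_n\alpha_n\ell_n$ for all positive weights. Let $\alpha$ tend to a unit vector.

*(b)* By (a), $\Phi-\min\Phi=\sum_n(\ell_n-\min\ell_n)$, so it suffices to treat $\Phi$. If $\operatorname{dist}(w,E)\le\rho$, apply lemma 7 with $w'$ a nearest equilibrium. On the compact set where the distance is at least $\rho$, the continuous function $\operatorname{Reg}$ is bounded away from zero.

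*(c)* The last step is standard; compare Xiao (2022). Convexity and (9) give

$$\operatorname{Reg}(w)\le\sum_m\max_{u\in\mathcal H_m}\langle\nabla_m\ell_m,w_m-u\rangle\le\sum_m\Big(\|\nabla_m\ell_m\|+\frac{\operatorname{diam}\mathcal H}\eta\Big)\|\Delta_m\|.$$

Together with (b) and (10), this shows that $e_t=\Phi(w^t)-\min\Phi$ satisfies $e_{t+1}\le e_t-c'e_t^2$ for some $c'>0$. Hence $e_t\le1/(c't)$. □

*Example* 2 (dynamic programming). In section 3.2 the stakes are the normalized columns of the invertible matrix $\delta=(I-\gamma P_w)^{-1}$, so they are regular and distinct on the product of simplices. If only player $m$ changes its policy, subtracting the two Bellman equations gives

$$\ell_m(w')-\ell_m(w)=\delta_{mm}(w')\,\langle Q_w(m,\cdot),\,w'_m-w_m\rangle.$$

Since $\nabla_m\ell_m(w)=\delta_{mm}(w)Q_w(m,\cdot)$, the loss is pseudoconvex. Part (a) recovers the existence of a policy that is optimal from every state, and the absence of spurious stationary points for policy gradients.

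### 5.3. Unconstrained games

Without constraints, ordinary safety gives a similar conclusion. The stakes are replaced by the matrices $C_{nm}=\nabla^2_{mm}\ell_n\,(\nabla^2_{mm}\ell_m)^{-1}$.

**Theorem 4.** *Consider a safe block game on $V$ in which every $\nabla^2_{mm}\ell_m$ is positive definite and $\Phi$ has compact sublevel sets. Suppose that at each Nash equilibrium, for all $m\ne n$, no eigenvalue of $C_{nm}$ is the reciprocal of an eigenvalue of $C_{mn}$. Then there is exactly one equilibrium, simultaneous gradient flow converges to it from every point, and it globally minimizes every loss.*

The spectral condition holds, for instance, if $0\preceq\nabla^2_{mm}\ell_n\prec\nabla^2_{mm}\ell_m$ for all $m\neq n$.

*Proof.* Near an equilibrium use coordinates $(y,w_{-m})$ with $y=\nabla_m\ell_m$. Safety says $\langle y,\nabla_m\ell_n\rangle\ge0$, so $\nabla_m\ell_n$ vanishes on $\{y=0\}$. At the equilibrium its differential is therefore a matrix times $dy$, and differentiating in $w_m$ identifies the matrix as $C_{nm}$. Thus

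$$\nabla^2_{mn}\ell_n=C_{nm}\nabla^2_{mn}\ell_m,\qquad\nabla^2_{nm}\ell_m=C_{mn}\nabla^2_{nm}\ell_n.$$

The matrix $X=\nabla^2_{mn}\ell_m$ satisfies $X=C_{nm}XC_{mn}^\top$, so $X=0$ by the spectral condition. The Jacobian of $\xi=(\nabla_m\ell_m)_m$ is then block diagonal and positive definite. Every equilibrium is thus an asymptotically stable point of $\dot w=-\xi$.

By safety, every loss is nonincreasing along the flow and $\dot\Phi\le-\|\xi\|^2$. Each orbit is bounded and accumulates at a zero of $\xi$. That zero is an equilibrium by convexity, so the orbit converges to it. The basins are disjoint open sets covering $V$, so there is only one. Every point flows to the equilibrium without increasing any loss. □

### 5.4. Comparison with potential games

The alignment of gradients in (2) also appears for ordinal potentials (Monderer & Shapley, 1996; Barakat, 2026), whose cross-derivatives at equilibria were studied by Ewerhart (2020). A potential alone does not make equilibria optimal.

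*Example* 3 (distinct stakes are needed). Let $\ell_1=\ell_2=xy+(x-y)/2$ on $[-1,1]^2$. This is an exact potential game, convex in each action, with regular stakes $s_1=s_2=(\tfrac12,\tfrac12)$. Both $(1,-1)$ and $(-1,1)$ are Nash equilibria. Their losses are $0$ and $-2$.

Theorem 3 uses the fact that every positive combination of the losses decreases when any player descends. Where the stakes differ, the compatibility of these potentials forces the weak coupling in (8).

## 6. Backpropagation

Gradient surgery (Yu et al., 2020) and related methods replace the gradient by a direction that conflicts with no loss. One might hope that a suitable rule stays harmless after preconditioning even when the game is not robustly safe. The next result rules this out.

**Corollary 3.** *Let the losses be polynomial. Let $\xi:\Omega\to V$ be any update rule, not necessarily continuous, whose component $\xi_r$ in each cell is nonzero on a dense set. Suppose $\langle M\xi,\nabla\ell_n\rangle\ge0$ for all $n$ and all typed preconditioners. Then the losses are computed by a coherent polynomial feedforward network. Moreover, $\xi_r$ is a nonnegative multiple of the backpropagated gradient $\nabla_r\Phi$ wherever that gradient is nonzero.*

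*Proof.* The argument for (1) shows that every $\nabla_r\ell_n$ is a nonnegative multiple of $\xi_r$ wherever $\xi_r\neq0$. Summing over $n$ proves the second claim. It also follows that $\langle M\nabla_r\ell_m,\nabla_r\ell_n\rangle\ge0$ on a dense set, and hence everywhere. The open game with these losses is robustly safe, and theorem 2 applies. □

## 7. Conclusion

If agents must do no harm whichever typed optimizer they use, then each block of weights can act on the losses only through one scalar. Those scalars form a network, which is feedforward when the losses are polynomial. Under the hypotheses of theorem 3, the same requirement turns individual optimality into global optimality for the whole population.

Three questions remain open. Theorem 1 is local, and we do not know when its networks can be glued together. We do not know whether feedback can occur for entire losses. Finally, the constants in theorem 3 come from compactness, and explicit bounds would be needed to obtain a complexity guarantee.
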